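# Finite Algebras Whose $k$-Variable Equations Need Doubly Exponentially Many Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burghardt showed that the quantified equations in $k$ variables valid in a fixed $q$-element algebra of finite signature follow from $2^{O(q^k)}$ of them. We show that neither exponential can be removed. For each $q\ge 12$, we construct a $q$-element algebra that needs $2^{\Theta((q-8)^k)}$ axioms. Here an axiom is a single valid equation in the signature of the algebra, with any length, number of variables and quantifier prefix. If axioms and consequences are both universal, then for each $q\ge3$ some $q$-element algebra needs $2^{\Theta(q^k)}$ axioms. This matches Birkhoff's bound up to the constant in the exponent, and three elements is the least size possible.

## 1 Introduction

An axiom set is useful as a description of an algebra only if it is reasonably small. Birkhoff [Bir35] proved that the identities in $k$ variables of a finite algebra always have a finite basis. Burghardt [Bur02] used tree grammars to compute such a basis and extended it to equations with arbitrary quantifier prefixes. In the worst case both constructions produce a number of axioms that is doubly exponential in $k$. In the examples of [Bur02], however, most of the computed axioms are redundant. We ask how much can be saved in general, by deleting axioms or by choosing entirely different ones.

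Lyndon [Lyn54] found a finite algebra whose identities have no finite basis, and Murskiĭ [Mur65] found one with three elements. Infinite irredundant bases also occur, see e.g. [Jac15]. The closest quantitative work concerns *equational complexity*, the length of the identities needed to test membership in a variety [MSW08]. Kozik obtained a doubly exponential lower bound on this length [Koz04], and a finite algebra with a 2EXPTIME-complete membership problem [Koz09]. These results do not bound the number of axioms, since one long equation may replace many others. Axioms with existential quantifiers are studied by Higgins and Jackson [HJ20], who also allow conjunctions. We know of no earlier doubly exponential lower bound on the number of axioms, with or without existential quantifiers.

We construct a twelve-element algebra whose $k$-variable theory needs at least $2^{4^{k-2}}$ quantified equations, and similar algebras of every larger size (Thm. 9). The bound persists when all identities of the algebra are granted for free. In particular, the quantified equations of a finite algebra need not be finitely based relative to its identities (Cor. 14).

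In the universal setting, we give for each $q\ge3$ a $q$-element algebra that needs at least $2^{q^{k-6}}$ identities (Thm. 12). The two settings require different arguments: all the identities used for this second bound follow from four valid quantified equations (Exm. 13).

Some ingredients are familiar. Sending ill-formed computations to an absorbing element is a standard device, see e.g. [Lyn54, McK96]. Terms that admit almost no rewriting are the basis of Perkins' isoterm method [Per69]. The two-sided structure in Sect. 3 is suggested by the rectangle argument of communication complexity [KN97].

Section 2 fixes notation, collects the known results we use, and introduces a family of decision trees. Section 3 proves the bound for arbitrary prefixes. Sections 4 and 5 treat identities and prototype algebras, respectively.

## 2 Definitions and Notations

**Definition 1 (Formula).** Signatures $\Sigma$ are finite and have one sort. A term is *compound* if it is not a variable. Its *shape* is obtained by replacing all its variables by one placeholder.

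As in [Bur02], a *formula* is a closed expression $Q: u=v$, where $u,v$ are terms and $Q$ is a sequence of quantifiers binding distinct variables. It is an *identity* if all quantifiers are universal. We write $\Gamma\models\varphi$ if $\varphi$ holds in every $\Sigma$-algebra that satisfies $\Gamma$. □

We read $Q:u=v$ as a game. Players $\forall$ and $\exists$ choose values for their variables in the order given by $Q$, and $\exists$ wins if $u$ and $v$ get the same value. A strategy gives each move of $\exists$ as a function of the earlier moves of $\forall$. Coordinatewise play shows that a formula valid in $\mathcal A$ is valid in every power $\mathcal A^I$.

**Definition 2 (Axiom numbers).** Let $\mathrm{ax}_k(\mathcal A)$ be the least size of a set of formulas valid in $\mathcal A$ that implies all formulas in at most $k$ variables valid in $\mathcal A$. Define $\mathrm{id}_k(\mathcal A)$ in the same way, with identities in place of formulas throughout. In both cases the axioms may use any number of variables. □

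**Theorem 3 (Known results).**

1. *Upper bounds* [Bir35], [Bur02, Thm. 13]. Let $\mathcal A$ have $q$ elements, operations of arity at most $r$, and $N\le q^{q^k}$ term functions of arity $k$. Then
$$\mathrm{id}_k(\mathcal A)\le k+|\Sigma|N^r,\qquad \mathrm{ax}_k(\mathcal A)\le k+|\Sigma|N^r+2^kN^2 .$$
2. *Completeness* [Bir35]. If a set $\Gamma$ of identities implies the identity $t=t'$, then $t$ can be turned into $t'$ in finitely many steps. Each step replaces a subterm $\sigma u$ by $\sigma v$, where $\sigma$ is a substitution and $u=v$ or $v=u$ belongs to $\Gamma$.
3. *Two elements* [Lyn51]. The identities of every two-element algebra have a finite basis. □

The counts in item 1 arise by choosing a normal form for each term function. One axiom normalizes each variable, and one normalizes each application of an operation to normal forms. For $\mathrm{ax}_k$, all valid formulas between normal forms are added. Constants in $O$ and $\Theta$ may depend on the algebra.

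**Definition 4 (Decision trees).** Let $d\ge3$, $D=\{0,\dots,d-1\}$ and $n\ge1$. A *tree* is $c_0$, $c_1$, or $f(x_i,t_0,\dots,t_{d-1})$, where $1\le i\le n$ and the $t_a$ are trees.

For $h:D^\ell\to\{0,1\}$ with $\ell\le n$, define the *complete tree* $T_h$ of height $\ell$ as follows. If $\ell=0$ and $h$ has value $b$, let $T_h=c_b$. Otherwise let
$$T_h=f(x_\ell,T_{h_0},\dots,T_{h_{d-1}}),$$
where $h_a$ is $h$ with its last argument fixed to $a$.

For $a\in D$ and $\vec s=(s_0,\dots,s_{d-1})$, put $\mathrm{sel}(a,\vec s)=s_a$ and
$$\mathrm{chk}(a,\vec s)=\begin{cases}0&\text{if }a=0\text{ and all }s_i=0,\\ 1&\text{if }a=1\text{ and all }s_i=0,\\ 1&\text{if }a=2\text{ and all }s_i=1,\\ \bot&\text{otherwise.}\end{cases}$$
Fix an assignment of $\vec x=(x_1,\dots,x_n)$ in $D$. The *sel-value* of a tree is obtained by reading $f$ as sel and $c_b$ as $b$. Its *chk-value* is obtained by reading $f$ as chk and both constants as $0$.

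For $1\le m\le n$, the assignment $\alpha_m$ sends $x_i$ to $0$, $1$ or $2$ according as $i<m$, $i=m$ or $i>m$. □

The sel-value of $T_h$ is $h(x_1,\dots,x_\ell)$. The leaves of $T_h$ list the values of $h$, so its shape determines $h$.

**Lemma 5 (Recognizing complete trees).** A tree has chk-value $1$ under all of $\alpha_1,\dots,\alpha_n$ if and only if it is complete of height $n$.

*Proof.* We show by induction that a tree avoids $\bot$ under all $\alpha_m$ exactly if it is complete, and that a complete tree of height $\ell$ has value $1$ for $m\le\ell$ and $0$ for $m>\ell$.

This is clear for constants. The tree $f(x_i,t_0,\dots,t_{d-1})$ avoids $\bot$ exactly if each $t_a$ has value $1$ for $m<i$ and $0$ for $m\ge i$. By induction, this says that each $t_a$ is complete of height $i-1$. The value of the whole tree is then $1$ for $m\le i$ and $0$ for $m>i$. □

## 3 Quantified Theories of Finite Algebras

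Our first algebra evaluates decision trees in two separate copies. A single equation can assert that one witness matches the results of both copies. We will falsify such an assertion by deleting one witness from a suitable model.

**Definition 6 (The algebra $\mathcal A_d$).** Let $d\ge4$. The universe $A$ has the $d+8$ elements of
$$D\ \cup\ \{0_1,1_1,\varepsilon_1\}\ \cup\ \{0_2,1_2,\varepsilon_2\}\ \cup\ \{\omega,\bot\}.$$
For $j=1,2$, put $S_j=\{0_j,1_j\}$ and $R_j=S_j\cup\{\varepsilon_j,\bot\}$. The signature is $\Sigma_1\cup\Sigma_2$, where $\Sigma_j$ consists of
$$c^j_0(z),\qquad c^j_1(z),\qquad f^j(z,x,s_0,\dots,s_{d-1}),\qquad e^j(s,w).$$
We call the place of $z$ a *mode place*, that of $x$ a *letter place*, those of $s$ and $s_i$ *state places*, and that of $w$ a *witness place*.

An operation of $\Sigma_j$ returns $\bot$ unless its mode and letter arguments lie in $D$ and its state arguments lie in $S_j$. If they do, the following table applies, with the index $j$ omitted from states and results.

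| $z$ | $c^j_b(z)$ | $f^j(z,x,\vec s)$ |
|---|---|---|
| $0$ | $0$ | $1$ if $x=2$ or some $s_i=1$; otherwise $0$ |
| $1$ | $1$ | $1$ |
| $2$ | $b$ | $\mathrm{sel}(x,\vec s)$ |
| $3$ | $0$ | $\mathrm{chk}(x,\vec s)$ |
| $>3$ | $\bot$ | $\bot$ |

For $s\in S_j$, let $e^j(s,w)=\bot$ if $(s=1_j\Leftrightarrow w=\omega)$, and $e^j(s,w)=\varepsilon_j$ otherwise. □

Call a term *$j$-plain* if it uses only $c_0^j,c_1^j,f^j$ and has only variables in its mode and letter places. A lone variable is $j$-plain and counts as standing in a state place. We use three facts. The first two are immediate, and the third follows by induction, since no operation has a value in $D$.

- **(F1)** Operations of $\Sigma_j$ have values in $R_j$. In every place, they treat $\varepsilon_j$ and all elements of $R_{3-j}$ like $\bot$.
- **(F2)** An argument $\bot$ or $\omega$ outside a witness place forces the result $\bot$.
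- **(F3)** If a term has a value in $S_j$ under some assignment, it is $j$-plain. This assignment sends its variables in mode and letter places to $D$, and those in state places to $S_j$.

For a tree $t$, obtain the term $t^j$ by replacing $c_b$ with $c_b^j(z)$ and $f(x_i,\dots)$ with $f^j(z,x_i,\dots)$. For $h:D^n\to\{0,1\}$, define
$$\varphi_h\ :=\ \forall x_1\dots\forall x_n\,\forall z\,\exists w:\ e^1(T^1_h,w)=e^2(T^2_h,w).$$
This formula is valid in $\mathcal A_d$. Indeed, $T_h^1$ and $T_h^2$ either both have value $\bot$, or have values $b_1$ and $b_2$ for the same bit $b$. Choose $w=\omega$ if $T_h^1$ has value $1_1$, and $w=\bot$ otherwise.

**Definition 7 (The algebra $\mathcal M_h$).** Let $I$ be the set of assignments $p$ of $x_1,\dots,x_n,z$ in $D$ under which $T_h^1$ has a value in $S_1$. Write this value as $\theta(p)_1$.

For each of these variables $y$, define $\bar y\in A^I$ by $\bar y(p)=p(y)$. Let $\bar\bot$ be the constant function $\bot$, and let $\Omega=\{\bot,\omega\}^I$. Define $\tau\in\Omega$ by $\tau(p)=\omega\Leftrightarrow\theta(p)=1$.

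The universe of $\mathcal M_h$ consists of the following pairs:

- $(a,\bar\bot)$ and $(\bar\bot,a)$ for all $a\in A^I$;
- $(\bar y,\bar y)$ for $y\in\{x_1,\dots,x_n,z\}$;
- all pairs in $\Omega\times\Omega$ except $(\tau,\tau)$.

An operation of $\Sigma_1$ acts on the first components as in $\mathcal A_d^I$ and returns $\bar\bot$ as second component. Operations of $\Sigma_2$ are defined symmetrically. All results are pairs of the first kind, so $\mathcal M_h$ is a finite algebra. □

By the table and Lemma 5, $I$ contains the following assignments.

- **(I1)** $z=0$, with all $x_i=0$ or with all $x_i=1$. Here $\theta=0$.
- **(I2)** $z=2$, with arbitrary $\vec x$. Here $\theta=h(\vec x)$.
- **(I3)** $z=3$, with $\vec x$ given by any $\alpha_m$. Here $\theta=1$.

Induction with (F1) describes the terms of $\mathcal M_h$. If $u$ has its root in $\Sigma_1$, its value is $(a,\bar\bot)$, where $a$ is the value of $u$ in $\mathcal A_d^I$ on the first components of the assignment. The symmetric statement holds for $\Sigma_2$.

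**Lemma 8 (Formulas that fail in $\mathcal M_h$).**

1. $\varphi_h$ is false in $\mathcal M_h$.
2. If a formula is valid in $\mathcal A_d$ and false in $\mathcal M_h$, then, up to exchanging its sides, it has the form $Q:e^1(u',w)=e^2(v',w)$, where $w$ is an existential variable and $u'$ has the shape of $T^1_h$.

*Proof.* For item 1, give each $y\in\{x_1,\dots,x_n,z\}$ the value $(\bar y,\bar y)$. A witness $(a,b)$ must make both sides equal to $(\bar\bot,\bar\bot)$. Hence both $a$ and $b$ take the value $\omega$ exactly where $\theta=1$. Such points exist by (I3), so $(a,b)$ is not of the first two kinds. It therefore lies in $\Omega\times\Omega$ and equals $(\tau,\tau)$, which was excluded.

For item 2, let $Q:u=v$ be the formula.

*Step 1: the roots.* If $u$ and $v$ are both variables, then they coincide or the later one in $Q$ is existential. The formula would hold in every algebra. So at least one side is compound.

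Suppose that neither side has its root in $\Sigma_2$. A side that is a variable must be existential, since no compound term takes the value $\omega$. Now $\exists$ wins in $\mathcal M_h$ by following a winning strategy for $\mathcal A_d^I$ on the first components and always choosing $\bar\bot$ as second component. This is a contradiction, and the same argument applies with $\Sigma_1$ and $\Sigma_2$ exchanged.

We may therefore assume that $u$ has its root in $\Sigma_1$ and $v$ has its root in $\Sigma_2$. In $\mathcal A_d$, the equation says that both sides are $\bot$. In $\mathcal M_h$, it says that $u$ is $\bar\bot$ on the first components and $v$ is $\bar\bot$ on the second components.

*Step 2: the witness.* Suppose that a value $a\ne\omega$ of a variable is changed to $\bot$ in $\mathcal A_d$. By induction, each term keeps its value or changes from a value other than $\omega$ to $\bot$. Indeed, such a change has no effect in a witness place and gives $\bot$ elsewhere. So $\exists$ has a winning strategy in $\mathcal A_d$ that plays only $\bot$ and $\omega$. Fix one.

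Switching a variable $y$ between $\bot$ and $\omega$ can change a compound term only if that term has the form $e^j(t,y)$. This follows by induction from (F2) and from the fact that all operations treat $\varepsilon_j$ like $\bot$.

Apply the strategy at every coordinate of both components of $\mathcal M_h$. For each existential variable $y$, it proposes a pair $(a,b)\in\Omega\times\Omega$. These proposals satisfy the winning condition of Step 1. The only obstacle is that $(\tau,\tau)$ is unavailable.

If $u$ is not of the form $e^1(t,y)$, then $\exists$ can play $(\bar\bot,b)$ instead. If $v$ is not of the form $e^2(t,y)$, then $\exists$ can play $(a,\bar\bot)$. Later proposals are unaffected, as they depend only on the moves of $\forall$. Since the formula is false in $\mathcal M_h$, some existential variable $w$ admits neither replacement. Thus
$$u=e^1(u',w),\qquad v=e^2(v',w),$$
and every other existential variable admits a replacement.

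Consider moves of $\forall$ before $w$ for which $(\tau,\tau)$ is proposed. Take the coordinates at $p\in I$ of their first components, and consider all plays in $\mathcal A_d$ that begin with these moves and follow the strategy. Suppose that $u'$ has a value in $S_1$ in none of them. Then $\exists$ can switch the first component of $(\tau,\tau)$ at $p$ between $\bot$ and $\omega$. By (F3), $u'$ remains outside $S_1$ at $p$, so $u$ remains $\bot$, and the new pair is available. The same holds for $v'$ and the second components.

Hence there is a sequence of moves of $\forall$ before $w$ for which $(\tau,\tau)$ is proposed and no such switch exists. Fix it. For each $p\in I$, we obtain plays $\lambda_p$ and $\rho_p$ in $\mathcal A_d$ that follow the strategy. They extend the first and second components at $p$, respectively, and give $u'$ a value in $S_1$ and $v'$ a value in $S_2$. Both plays are won by $\exists$ and assign $\tau(p)$ to $w$. Therefore
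$$u'(\lambda_p)=\theta(p)_1,\qquad v'(\rho_p)=\theta(p)_2. \tag{1}$$
By (F3), $u'$ is $1$-plain, $v'$ is $2$-plain, and both contain only universal variables.

Let $P$ be the set of variables that precede $w$ and occur in both $u'$ and $v'$. For $y\in P$, both components of the fixed move for $y$ avoid $\bot$ and $\omega$, by (1) and (F3). This move is therefore a pair of the second kind. We obtain a map $\sigma:P\to\{x_1,\dots,x_n,z\}$ with
$$\lambda_p(y)=\rho_p(y)=p(\sigma y)\qquad(y\in P,\ p\in I). \tag{2}$$

*Step 3: all variables of $u'$ belong to $P$.* We first show:

> $(*)$ If an assignment $\lambda$ is $0$ on $P$ and $u'(\lambda)\in S_1$, then $u'(\lambda)=0_1$.

Let $o\in I$ be the all-zero assignment. By (1), (2) and (I1), $\rho_o$ is $0$ on $P$ and $v'(\rho_o)=0_2$. In $\mathcal A_d$, let $\forall$ play before $w$ according to $\lambda$ on the variables of $u'$, and according to $\rho_o$ on all others. These moves agree with $\rho_o$ on the variables of $v'$. The winning strategy now chooses $w$. Since $\forall$ may continue according to $\rho_o$, we have $w\ne\omega$. Since $\forall$ may also continue according to $\lambda$, we have $u'(\lambda)=0_1$. This proves $(*)$.

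By (F3) and (2), a variable in a state place of $u'$ is outside $P$ and occurs in no mode or letter place of $u'$. Assign $1_1$ to these variables, $0$ to those in $P$, and $1$ to all others. All modes in $u'$ are then $0$ or $1$. So $\bot$ does not arise, and a state $1_1$ anywhere propagates to the root. By $(*)$, no variable stands in a state place of $u'$, and each mode place holds a variable from $P$.

Next assign $0$ to the variables in $P$ and $2$ to all others. All modes are now $0$. A variable outside $P$ in a letter place would give the value $1_1$, contrary to $(*)$.

*Step 4: the shape of $u'$.* By Step 3, (1) and (2), the term $\sigma u'$ has value $\theta(p)_1$ under every $p\in I$.

Under the second assignment in (I1), any $x_i$ in a mode place would give the value $1_1$. So all mode places of $\sigma u'$ hold $z$. Under (I3), a $z$ in a letter place would give $\bot$, since $\mathrm{chk}(3,\vec s)=\bot$. Hence $\sigma u'=t^1$ for a tree $t$.

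By (I3) and Lemma 5, $t$ is complete of height $n$. By (I2), $t=T_h$. As $\sigma$ maps variables to variables, $u'$ has the shape of $T_h^1$. □

**Theorem 9 (Number of quantified axioms).** For $d\ge4$ and $k\ge3$, the $(d+8)$-element algebra $\mathcal A_d$ satisfies
$$2^{d^{k-2}}\ \le\ \mathrm{ax}_k(\mathcal A_d)\ \le\ 2^{O(d^k)}.$$
The lower bound remains true if identities are not counted, and if implication is required only over finite algebras.

*Proof.* Put $n=k-2$. Let $\Gamma$ be a set of formulas valid in $\mathcal A_d$ that implies, over finite algebras, all $\varphi_h$ with $h:D^n\to\{0,1\}$. By Lemma 8.1, for each $h$ some member of $\Gamma$ fails in $\mathcal M_h$. By Lemma 8.2, this member has an existential quantifier and determines $h$. There are $2^{d^n}$ functions $h$.

For the upper bound we count the $k$-ary term functions. A compound $j$-plain term is constantly $\bot$ if some variable occurs both in a state place and in a mode or letter place. Otherwise each variable has one of three roles: it is absent, must lie in $D$, or must lie in $S_j$. The function is determined by $j$, these roles, and at most $d^k$ values from $S_j\cup\{\bot\}$.

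Every other compound term is constantly $\bot$ or has the form $e^j(t,t')$ with $j$-plain $t$. All compound $t'$ act alike in the witness place, leaving $k+1$ choices for $t'$. So there are $2^{O(d^k)}$ term functions, and Thm. 3.1 applies. □

## 4 Application to Equational Theories

We now restrict axioms and consequences to identities, as in [Bur02, Sect. 4]. One copy of the decision trees then suffices, and letters, states and $\bot$ can share three elements. The mode is encoded by six variables.

**Definition 10 (The algebra $\mathcal B_q$).** Let $q\ge3$ and $d=q$. The universe is $D$. We also write $\bot$ for the element $2$, which keeps its usual meaning as the first argument of sel and chk. With $\vec z=(z_1,\dots,z_6)$ in six mode places, the operations are
$$c_0(\vec z),\quad c_1(\vec z),\quad f(\vec z,x,s_0,\dots,s_{q-1}),\quad e(\vec z,s),\quad e'(\vec z,s).$$
They return $\bot$ unless all mode and state arguments lie in $\{0,1\}$. The letter $x$ is unrestricted. Otherwise the result depends on the number $\mu$ of ones in $\vec z$, and is $\bot$ in all cases not listed below.

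| $\mu$ | $c_b$ | $f$ | $e$ | $e'$ |
|---|---|---|---|---|
| $1$ | $0$ | $0$ if $x=0$ and all $s_i=0$ | $0$ if $s=0$ | $0$ if $s=0$ |
| $2$ | $0$ | $0$ if $x=1$ and all $s_i=0$ | $0$ if $s=0$ | $0$ if $s=0$ |
| $3$ | $0$ | $0$ if all $s_i=0$ | $1$ if $s=0$ | $1$ if $s=0$ |
| $4$ | $0$ | $\mathrm{chk}(x,\vec s)$ | $s$ | $s$ |
| $5$ | $b$ | $\mathrm{sel}(x,\vec s)$ | $s$ | $s$ |
| $6$ | $0$ | $\max_i s_i$ | $s$ | $0$ |

For a tree $t$, obtain the term $\hat t$ by inserting $\vec z$ at every operation symbol. □

The operations $e$ and $e'$ differ only when $\mu=6$ and $s=1$. For $\mu=6$, every $\hat t$ has value $0$. So for each $h:D^n\to\{0,1\}$, the algebra $\mathcal B_q$ satisfies
$$\eta_h\ :=\ \forall\vec x\,\forall\vec z:\ e(\vec z,\hat T_h)=e'(\vec z,\hat T_h).$$

**Lemma 11 (Equivalent terms).** Let $t$ be a term over $\vec x,\vec z$ with the same term function in $\mathcal B_q$ as the sides of $\eta_h$. Then $t$ is one of these sides, up to permuting the mode arguments at each occurrence of an operation symbol.

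*Proof.* We use seven test assignments. For $1\le i\le6$, let $\beta_i$ send $z_i$ to $1$ and all other variables to $0$. Let $\gamma$ send $z_1,z_2$ and all $x_i$ to $1$, and the other variables to $0$.

We claim that a compound term avoiding $\bot$ under all seven tests has value $0$ under each, and that at every operation symbol in it

- the mode arguments are a permutation of $\vec z$,
- the state arguments are compound, and
- the letter argument, if present, is some $x_i$.

The proof is by induction. The mode and state arguments of the root have values in $\{0,1\}$ under all tests, so the claim applies to those that are compound. Under $\beta_i$, some mode argument must have value $1$, and this can only be $z_i$. Thus the mode arguments are a permutation of $\vec z$.

It follows that $\mu=1$ under each $\beta_i$ and $\mu=2$ under $\gamma$. By the table, the term and its state arguments have value $0$ under all tests. No variable has this property, so the state arguments are compound. A letter argument has value $0$ under each $\beta_i$ and $1$ under $\gamma$. By induction it is not compound, and it is not a $z_i$. This proves the claim.

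The term $t$ has value $0$ under all tests, so it is compound and the claim applies. For $\mu=3$ it has value $1$. By the table, its root is $e$ or $e'$, and neither symbol occurs below the root. Up to the order of mode arguments, its state argument therefore comes from a tree. Taking $\mu=4$, Lemma 5 shows that this tree is complete of height $n$. Taking $\mu=5$ shows that it is $T_h$. □

**Theorem 12 (Number of identities).** For $q\ge3$ and $k\ge7$, the $q$-element algebra $\mathcal B_q$ satisfies
$$2^{q^{k-6}}\ \le\ \mathrm{id}_k(\mathcal B_q)\ \le\ 2^{O(q^k)}.$$

*Proof.* The upper bound is Thm. 3.1. Put $n=k-6$, and let $\Gamma$ be a set of identities of $\mathcal B_q$ that implies all $\eta_h$ with $h:D^n\to\{0,1\}$.

Fix $h$ and derive the right side of $\eta_h$ from the left as in Thm. 3.2. After substituting $x_1$ for any additional variables, Lemma 11 applies to each term of the derivation. Some step changes the root from $e$ to $e'$, and so replaces a whole term $\sigma u$ by $\sigma v$. Here $u=v$ or $v=u$ belongs to $\Gamma$.

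Under the all-zero assignment, variables have value $0$ and compound terms have value $\bot$. If one of $u,v$ were a variable, both would therefore be variables, and by validity the same one. This contradicts $\sigma u\ne\sigma v$. So $u$ has root $e$ and $v$ has root $e'$. Their mode and letter places hold variables, since those of $\sigma u$ and $\sigma v$ do. Below its root, $u$ uses only $c_0,c_1,f$.

Assign $1$ to all variables. Then $\mu=6$ at every operation symbol, and the value of $v$ is not $1$. A variable in a state place of $u$ would give $u$ the value $1$, so there is none.

Hence $\sigma$ maps all variables of $u$ to variables, and $u$ has the shape of $e(\vec z,\hat T_h)$. The axiom used in this step thus determines $h$, and $|\Gamma|\ge2^{q^n}$. □

By Thm. 3.3, $\mathrm{id}_k$ is bounded for each two-element algebra. The condition $q\ge3$ is therefore necessary.

**Example 13.** The identities $\eta_h$ give no growing lower bound once axioms may contain existential quantifiers. Put
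$$U(y)=f(\vec z,y,c_0(\vec z),c_1(\vec z),c_0(\vec z),\dots,c_0(\vec z)).$$
For fixed $\vec z$, the range of $U$ is $\{0,\bot\}$ if $\mu\in\{1,2\}$, $\{0\}$ if $\mu\in\{3,6\}$, $\{0,1,\bot\}$ if $\mu=4$, and $\{0,1\}$ if $\mu=5$. For all other $\vec z$ it is $\{\bot\}$. In each case the range contains both $c_b(\vec z)$ and is closed under $f(\vec z,x,\dots)$ for every $x$. So $\mathcal B_q$ satisfies the four formulas
$$\begin{aligned}
\forall\vec z\,\exists y&:\ c_b(\vec z)=U(y)\qquad(b=0,1),\\
\forall\vec z\,\forall x\,\forall y_0\dots\forall y_{q-1}\,\exists y&:\ f(\vec z,x,U(y_0),\dots,U(y_{q-1}))=U(y),\\
\forall\vec z\,\forall y&:\ e(\vec z,U(y))=e'(\vec z,U(y)).
\end{aligned}$$
By induction, the first three imply $\forall\vec z\,\forall\vec x\,\exists y:\hat t=U(y)$ for every tree $t$. With the fourth, they imply every $\eta_h$ for every $n$. □

This is why Thm. 9 uses consequences with an existential quantifier. We leave open whether the $k$-variable *identities* of some finite algebra need doubly exponentially many axioms when arbitrary prefixes are allowed.

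## 5 Application to Theorem Proving

In the terminology of [Bur02, Sect. 5], a model $\mathcal A$ of $\Gamma$ is a *prototype* for $\Gamma$ and $k$ variables if every $k$-variable formula valid in $\mathcal A$ follows from $\Gamma$. Evaluation in $\mathcal A$ then replaces proof search. Our construction shows that a small algebra may be a prototype only for very large sets of formulas.

**Corollary 14 (Prototype algebras).** Let $d\ge4$, and let $\Gamma$ be a set of formulas valid in $\mathcal A_d$.

1. Let $k\ge3$. If fewer than $2^{d^{k-2}}$ members of $\Gamma$ contain an existential quantifier, then some $k$-variable formula is valid in $\mathcal A_d$ and false in a finite model of $\Gamma$. In particular, $\mathcal A_d$ is not a prototype for $\Gamma$ and $k$ variables.
2. If $\Gamma$ consists of identities and finitely many other formulas, it does not imply all formulas valid in $\mathcal A_d$.

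*Proof.* Item 1 follows from Thm. 9. For item 2, apply item 1 with sufficiently large $k$. □

**Example 15.** For the twelve-element algebra $\mathcal A_4$ to be a prototype for five variables, $\Gamma$ must contain at least $2^{64}$ formulas. For six variables it must contain at least $2^{256}$. □

These bounds count single quantified equations. They do not apply to the variant in [Bur02] with a fixed Boolean sort and junctors, or to the equation systems of [HJ20]. Where conjunction is available, finitely many axioms can be combined into one, and size becomes the appropriate measure.
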